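# On the Cost of Too Few Cross-Section Averages in Non-stationary Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean group Common Correlated Effects (CCE) estimator is believed to survive a shortage of cross-section averages (CAs). With independent random loadings, it should remain $\sqrt N$-consistent and asymptotically normal whether or not the factors are stationary. We show that this is false, and we find the exact rate for factors of arbitrary orders of magnitude. The rate is set by three adjacent gaps in the spectrum of the factors, and it yields necessary and sufficient conditions for consistency and for $\sqrt N$-consistency. With $k$ regressors, $2k+1$ unit root factors and $N=T$, the rate is $N^{1/4}$. With stronger trends the estimator is inconsistent and can have a Cauchy limit. Adding valid CAs can cause the breakdown. We give a test whose asymptotic size is exact in all these regimes.

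MOS subject classification: 91B84, 62P20

## 1 Introduction

Suppose that units $i=1,\ldots,N$ are followed for $T$ periods and that, after stacking over time,
$$
y_i=X_i\beta_i+F\gamma_i+\varepsilon_i,\qquad X_i=F\Gamma_i+V_i,\qquad \beta_i=\beta+\upsilon_i. \tag{1.1}
$$
Here $X_i\in\mathbb R^{T\times k}$ holds the regressors and $F\in\mathbb R^{T\times m}$ the latent factors. This is the heterogeneous CCE model of Pesaran (2006). Write $Z_i=[y_i,X_i,X_i^a]=FC_i+U_i\in\mathbb R^{T\times g}$, where $X_i^a=F\Gamma_i^a+V_i^a$ collects any auxiliary variables whose CAs have been selected. The standard estimator uses none, so that $g=k+1$. With $\overline Z=N^{-1}\sum_iZ_i$ and $M_A=I-A(A'A)^+A'$, the mean group estimator is
$$
\widehat\beta=\frac1N\sum_{i=1}^N\widehat b_i,\qquad \widehat b_i=A_iy_i,\qquad A_i=(X_i'M_{\overline Z}X_i)^{-1}X_i'M_{\overline Z}. \tag{1.2}
$$

When the CAs span the factor space, the time series properties of $F$ hardly matter (see Westerlund, 2018). Because redundant CAs cause problems of their own (see Karabiyik et al., 2017), information criteria have been proposed to select them (see Margaritella and Westerlund, 2023, and De Vos and Stauskas, 2024). Ditzen and Stauskas (2025) evaluate these criteria at insufficient sets of CAs under mildly integrated factors. They prove selection consistency, but report severe underselection in simulations. Moreover, no criterion can return a sufficient set if $m$ exceeds the number of available CAs. This raises the question of what an insufficient set does to the *estimator* when the omitted factors are persistent.

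The accepted answer is reassuring. Correlation between $\gamma_i$ and $\Gamma_i$ causes inconsistency (see Westerlund and Urbain, 2013), but with independent loadings Pesaran (2006) obtains $\sqrt N$-normality for any fixed number of stationary factors. Kapetanios et al. (2011) (KPY) state the same conclusion for unit root factors. They use high-level regularity conditions, which split at $m=2k+1$.

We determine the behavior of $\widehat\beta$ from primitive conditions, without restricting $N/T$ or the growth of the factors. Theorem 1 gives its exact order. Theorem 2 gives normal and Cauchy limits on the two sides of the consistency boundary. Theorem 3 gives inference that is valid on both sides and on the boundary. In particular, the conclusion of KPY fails for $m=2k+1$, for $m=2k+2$ and, if $k\ge2$, for $m=2k$. It fails already with Gaussian loadings and errors, so any condition that delivers it must exclude these designs.

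The reason is that $d$ omitted persistent factors turn each long time series into a ridge regression with only $d$ observations. Heavy tails of unit-level estimates are familiar from panels in which $T$ itself is close to $k$ (see Chamberlain, 1992, Graham and Powell, 2012, and Pesaran and Yang, 2026). The peak at $d=k$ also resembles the interpolation peak of least squares (see Hastie et al., 2022). In our problem $T$ diverges, the $d$ observations have arbitrarily unequal weights, and their design depends on all units through $\overline Z$.

## 2 Econometric Setup

Limits are taken along arbitrary sequences with $N,T\to\infty$. The integers $k$, $g$ and $m>g$ are fixed, and $d=m-g$. We write $K$ for a generic constant, $\|\cdot\|$ for the Frobenius norm and $\asymp$ for two-sided bounds up to constants, in the Loewner order for matrices. The notation $Y\asymp_p r$ means that both $Y/r$ and $r/Y$ are $O_p(1)$.

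**Assumption 1.** $F$ is non-random and $\Phi=F'F/T\asymp\Lambda=\mathrm{diag}(\lambda_1,\ldots,\lambda_m)$, where $\lambda_1\ge\cdots\ge\lambda_m\ge1$ may depend on $(N,T)$ in any way.

**Assumption 2.** Units are i.i.d. The five blocks $\upsilon_i$, $\gamma_i$, $(\Gamma_i,\Gamma_i^a)$, $\varepsilon_i$ and $(V_i,V_i^a)$ are mutually independent. The first three have fixed laws with finite moments of all orders, and $\mathbb E\upsilon_i=0$. Both $\gamma_i$ and $(\Gamma_i,\Gamma_i^a)$ have bounded densities. The density of $\Gamma_i$ is continuously differentiable and positive at $\mathbb E\Gamma_i$, and it and its gradient decay faster than any power.

**Assumption 3.** The matrix $[\varepsilon_i,V_i,V_i^a]$ has mean zero. Let $\Sigma_i=V_i'M_FV_i/T$. For every $l$ there is $K_l$ such that, for large $T$ and all unit vectors $w\in\mathbb R^T$,
$$
\mathbb E\|[\varepsilon_i,V_i,V_i^a]'w\|^l+\mathbb E\|\Sigma_i^{-1}\|^l\le K_l .
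$$

**Assumption 4.** The first $g$ rows of $\mu=\mathbb EC_i$ form a non-singular matrix.

The $\lambda_j$ are the eigenvalues of $F'F/T$ up to constants. Random factors that are independent of the units are covered by conditioning, provided that $\Lambda^{-1/2}\Phi\Lambda^{-1/2}$ and its inverse are $O_p(1)$ and Assumption 3 holds uniformly in $F$. Thus $\lambda_j=1$ for a stationary factor, $T^\tau$ for a mildly integrated one (see Magdalinos and Phillips, 2009), $T$ for a unit root and $T^2$ for a linear trend.

Assumption 2 is a smooth version of the usual random coefficient model and permits $\upsilon_i=0$. Assumption 3 allows serial correlation and heteroskedasticity. For example, it holds for Gaussian errors whose covariance eigenvalues are bounded away from zero and infinity. Assumption 4 says that every selected CA is informative and that the CAs load on the $g$ strongest factors. If all $\lambda_j$ are equal, it only requires $\mathrm{rank}(\mu)=g$ after relabeling.

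Let $s_j=\lambda_{g+j}$ for $j\le d$ be the strengths of the omitted factors, and put $s_j=1$ for $j>d$. The three gaps that matter are
$$
\rho_-=\sqrt{s_{k-1}/s_k},\qquad \rho=\sqrt{s_k/s_{k+1}},\qquad \rho_+=\sqrt{s_{k+1}/s_{k+2}},
$$
with $\rho_-=1$ if $k=1$. For $x>0$, define
$$
\ell_\pm(x)=1+\ln\min\{\rho_\pm,\max(1,x/\rho)\},\qquad R(x)=\min(\rho,x)\,\ell_-(x)\,\ell_+(x),\qquad R_N=R(N). \tag{2.1}
$$
With $\bar\rho=\max(\rho_-,\rho_+)$ and $\underline\ell=\min(\ell_-,\ell_+)$, also define
$$
H(x)=x^{-1}\min\{1,\ (\rho/x)\,\underline\ell(x),\ (\bar\rho\rho/x)^{3/2}\}.
$$

We next describe the short regression behind each $\widehat b_i$. For an $m\times g$ matrix $c$ near $\mu$, with top $g\times g$ block $c_1$ and bottom block $c_2$, let $L_c=[-c_2c_1^{-1},I_d]$ and $S_c=(L_c\Phi^{-1}L_c')^{-1}$. With $F^+=(F'F)^{-1}F'$, put
$$
G_i=L_c(\Gamma_i+F^+V_i),\quad h_i=L_c(\gamma_i+F^+\varepsilon_i),\quad Q_i=G_i'S_cG_i+\Sigma_i,\quad B_i=Q_i^{-1}G_i'S_c .
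$$
Let $e_i=Q_i^{-1}V_i'M_F\varepsilon_i/T$ and $b_i=B_ih_i+e_i$. At $c=\bar c:=F^+\overline Z$, the vector $b_i$ approximates $\widehat b_i-\beta_i$. Its leading part is a weighted ridge regression of $h_i\in\mathbb R^d$ on $G_i\in\mathbb R^{d\times k}$.

Since $L_\mu\mathbb E\Gamma_i=0$, the projection centers the design $G_i$ at zero. Nearly singular designs therefore occur however large the mean loadings are. The influence of unit $i$ turns out to be
$$
\psi_i=\upsilon_i+b_i-B^\circ(h_i+G_i\upsilon_i),\qquad B^\circ=\mathbb EB_i, \tag{2.2}
$$
where the expectation treats $c$ as non-random. We call $c$ *frozen* if $c=\mu+N^{-1/2}\vartheta$ for a fixed matrix $\vartheta$. When $d\ge k$, let $G^*$ and $h^*$ be the first $k$ rows of $L_\mu\Gamma_i$ and $L_\mu\gamma_i$, and set
$$
\sigma(v)=\frac\pi2\lim_{x\to\infty}x\,\mathbb P\big(|v'(G^*)^{-1}h^*|>x\big).
$$

**Proposition 1.** *Under Assumptions 1–4, freeze $c$, fix $v\ne0$ and let $\zeta_i=v'\psi_i$. For large $N,T$, we have $\|B^\circ\|\le K$, $\mathbb E\zeta_i=0$, and:*

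*(a) $\mathbb P(|\zeta_i|>x)+\mathbb P(\|B_i\|(1+\|h_i\|)>x)\le KH(x)$ for $x>0$;*

*(b) $\mathbb E\min(\zeta_i^2,x^2)\asymp R(x)$ uniformly in $x\ge1$;*

*(c) $|\mathbb E\sin(\theta\zeta_i)|\le K|\theta|^{3/2}$ for $|\theta|\le1$;*

*(d) if $\rho/N\to\infty$, then $\sigma(v)$ exists and $N\,\mathbb E[1-\cos(\theta\zeta_i/N)]\to\sigma(v)|\theta|$.*

**Proof:** Section 5.2 of the Supplement.

Part (b) identifies $R$ as the effective variance of a unit. Part (c) shows that the heavy tails create no drift, although the loadings need not be symmetric. This leads to the main result.

**Theorem 1.** *Under Assumptions 1–4, for every $v\ne0$,*
$$
|v'(\widehat\beta-\beta)|\asymp_p\sqrt{R_N/N}.
$$
*Consequently, $\widehat\beta$ is consistent if and only if $\rho/N\to0$. It is $\sqrt N$-consistent if and only if $\rho_-\rho\rho_+=O(1)$.*

The strength of the omitted factors matters only through ratios. A gap after the $k$-th omitted factor costs a power, a gap at either neighboring position costs a logarithm, and all other gaps cost nothing.

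For inference on $v'\beta$, let $\overline A=N^{-1}\sum_jA_j$ and, for a candidate value $t$, define
$$
\widehat\zeta_i(t)=v'\widehat b_i-t-v'\overline A(y_i-X_i\widehat\beta),\qquad \widehat{\mathrm{se}}^2=N^{-2}\sum_{i=1}^N\widehat\zeta_i(v'\widehat\beta)^2 .
$$

**Theorem 2.** *Let Assumptions 1–4 hold and $v\neq0$.*

*(a) If $\rho/N\to0$, then $v'(\widehat\beta-\beta)/\widehat{\mathrm{se}}\to_d\mathcal N(0,1)$.*

*(b) If $\rho/N\to\infty$, then $v'(\widehat\beta-\beta)$ converges, without normalization, to the centered Cauchy law with scale $\sigma(v)>0$.*

The researcher need not know which regime applies. Fix $n$ such that $\alpha(n+1)$ is a positive integer, where $\alpha\in(0,1)$ is the nominal level. Draw independent uniform signs $\omega_{ri}$ for $r=1,\ldots,n$, and put $\omega_{0i}=1$. Let $\widehat{\mathcal T}_r(t)=|\sum_i\omega_{ri}\widehat\zeta_i(t)|$ and
$$
\mathcal C=\Big\{t:\ \#\{0\le r\le n:\widehat{\mathcal T}_r(t)\ge\widehat{\mathcal T}_0(t)\}>\alpha(n+1)\Big\}.
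$$
Sign changes are an established device under infinite variance and approximate symmetry (see Cavaliere et al., 2013, and Canay et al., 2017). Here the required symmetry is a consequence of Proposition 1(c).

**Theorem 3.** *Under Assumptions 1–4, $\mathbb P(v'\beta\in\mathcal C)\to1-\alpha$, and $\mathcal C$ has diameter $O_p(\sqrt{R_N/N})$.*

**Proof of Theorems 1–3:** Section 5.3 of the Supplement.

**Remark 1.** *The usual variance estimator is $\widetilde{\mathrm{se}}^2=[N(N-1)]^{-1}\sum_i[v'(\widehat b_i-\widehat\beta)]^2$. If $\rho/N\to0$ and $R_N\to\infty$, then $\widetilde{\mathrm{se}}/\widehat{\mathrm{se}}\to_p1$. If $R_N=O(1)$, then, with expectations taken at $c=\mu$,*
$$
N(\widehat{\mathrm{se}}^2-\widetilde{\mathrm{se}}^2)=v'B^\circ\,\mathbb E[G_i\upsilon_i\upsilon_i'G_i'-h_ih_i']\,B^{\circ\prime}v+o_p(1).
$$
*This can have either sign. For $k=d=1$, $\Sigma_i\to_p1$ and $S_\mu\to s$, the limit of $B^\circ$ is $-s^2\mathbb E(G^*)^3+O(s^3)$ as $s\to0$. So with skewed loadings the usual estimator can be inconsistent even for stationary factors. Brown et al. (2021) find a related first-stage effect when $T$ is fixed.*

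**Remark 2.** *The pooled CCE estimator has error $O_p(N^{-1/2})$ throughout Assumptions 1–4. The breakdown is specific to mean group estimation. Both remarks are proved in Section 5.4.*

**Remark 3.** *The results apply to a fixed set of CAs that contains $\overline y$ and $\overline X$, and hence to any rule that selects such a set with probability tending to one. They do not cover $\mathrm{rank}(\mu)<g$ or cross-sectionally dependent idiosyncratics.*

## 3 Analytical Study

The exact rates allow us to compare designs without simulation. The following is immediate from (2.1) and Theorem 1.

**Corollary 1.** *Suppose that $m_1$ factors have common order $\lambda\to\infty$ and the others have order one. Then*
$$
|v'(\widehat\beta-\beta)|\asymp_p
\begin{cases}
\min\{\lambda^{1/4}N^{-1/2},\,1\}, & m_1-g=k,\\
\sqrt{N^{-1}\ln\min(\lambda,N)}, & m_1-g=k+1\ \text{ or }\ m_1-g=k-1\ge1,\\
N^{-1/2}, & \text{otherwise.}
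\end{cases}
$$

Table 1 evaluates the first case in a square panel.

| Factors | $\lambda$ | Order of the error | Limit |
|---|---|---|---|
| Stationary (benchmark) | $1$ | $N^{-1/2}$ | normal $t$-ratio |
| Mildly integrated | $T^\tau$ | $N^{-1/2+\tau/4}$ | normal $t$-ratio |
| Unit root | $T$ | $N^{-1/4}$ | normal $t$-ratio |
| Piecewise linear trends | $T^2$ | $1$ | boundary case |
| Integrated of order two | $T^3$ | $1$ | Cauchy |

*Table 1: The estimator when $N=T$ and $m_1=g+k$. Theorem 3 applies in every row.*

Three consequences deserve mention.

First, take one regressor and a common linear trend whose slope changes at $T/3$ and $2T/3$, with heterogeneous loadings on each piece. Then $m=3$, $g=2$ and $\rho=T$. The standard estimator is consistent if and only if $T/N\to0$.

Second, more CAs can be worse. With one regressor and five unit root factors, the two standard CAs give the rate $\sqrt N$. Adding two valid and informative CAs lowers it to $N^{1/4}$ when $N=T$.

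Third, let the entries of $\Gamma_i$ and $\gamma_i$ be independent normal with variances $\sigma_\Gamma^2$ and $\sigma_\gamma^2$. Then $(G^*)^{-1}h^*$ is spherical Cauchy and $\sigma(v)=\|v\|\sigma_\gamma/\sigma_\Gamma$. In the last row of Table 1, the average of $N$ regressions has the same limit law as one exactly identified regression.

## 4 Conclusion

Independent loadings do not make the mean group CCE estimator immune to a shortage of CAs. When the number of omitted persistent factors equals the number of regressors, a longer panel makes the estimator less accurate and eventually inconsistent. The loss is not monotone in the number of CAs, so moving closer to the rank condition is no guarantee of improvement. When persistent factors may have been missed, the sign-change confidence set remains valid and the pooled estimator retains the $\sqrt N$ rate.

## 5 Supplement

Throughout, $\|v\|=1$, $c$ lies in a small fixed neighborhood of $\mu$, and $N,T$ are large. Put $a=\sqrt{NR_N}$, so that $\sqrt N\le a\le KN$. "Bounded moments" refers to moments of every fixed order. By Assumptions 1 and 3, the following have bounded moments:
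$$
\|[\varepsilon_i,V_i,V_i^a]\|^2/T,\qquad \sqrt T F^+[\varepsilon_i,V_i,V_i^a],\qquad \sqrt Te_i,\qquad \kappa_i:=1+\|\Sigma_i\|+\|\Sigma_i^{-1}\|.
$$
In particular, $\bar c=\mu+O_p(N^{-1/2})$.

### 5.1 Auxiliary Results

**Lemma 1.** *Let $\Pi_c=(c'\Phi c)^{-1}c'\Phi$. Then $S_c\asymp\mathrm{diag}(s_1,\ldots,s_d)$, $c'\Phi c\succeq\lambda_gI/K$ and $\|\Pi_c\|\le K$. If $c\to\mu$, then $(1-o(1))S_\mu\preceq S_c\preceq(1+o(1))S_\mu$.*

**Proof.** The matrix $L_c\Lambda^{-1}L_c'$ is $\mathrm{diag}(1/s_j)$ plus a positive semi-definite matrix of norm at most $K/\lambda_g\le K/s_1$. This gives the first claim. The second follows from $c'\Phi c\succeq\lambda_gc_1'c_1/K$.

Any $w\in\mathbb R^m$ with top block $w_1$ equals $cc_1^{-1}w_1+\tilde w$, where $\tilde w=(0',(L_cw)')'$. Now $\Pi_cc=I$ and $\|\Pi_c\tilde w\|^2\le K\tilde w'\Phi\tilde w/\lambda_g\le K\|w\|^2$, so $\Pi_c$ is bounded.

Finally, $L_c-L_\mu$ vanishes outside its first $g$ columns. Hence, for $w\in\mathbb R^d$,
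$$
\|\Phi^{-1/2}(L_c-L_\mu)'w\|\le o(1)\lambda_g^{-1/2}\|w\|\le o(1)\|\Phi^{-1/2}L_\mu'w\|. \qquad\blacksquare
$$

**Lemma 2.** *Set $c=\bar c$, $Y_i=[F\gamma_i+\varepsilon_i,X_i]$, $\overline B=N^{-1}\sum_iB_i$ and $\mathcal S=N+\sum_i(\|b_i\|^2+\|B_i\|^2)$. Let $\Xi_i=\overline AY_i-\overline B[h_i,G_i]$. Then*
$$
\sum_i\|\widehat b_i-\beta_i-b_i\|=o_p(\mathcal S^{1/2}),\qquad \sum_i(1+\|\upsilon_i\|)^2\|\Xi_i\|^2=o_p(\mathcal S).
$$

**Proof.** Write $Y_i=F\Theta_i+E_i$ and $\overline Z=Fc+W$, with $\Theta_i=F^+Y_i$, $E_i=M_FY_i$ and $W=M_F\overline U$. Then
$$
Y_i-\overline Z\Pi_c\Theta_i=M_{Fc}F\Theta_i+\widetilde E_i,\qquad \widetilde E_i=E_i-W\Pi_c\Theta_i .
$$
The first term on the right is orthogonal to $\overline Z$ and to every $\widetilde E_j$. Since $L_cc=0$ and the ranks of $L_c$ and $c$ add up to $m$, we have $F'M_{Fc}F/T=L_c'S_cL_c$. Also, $\overline Z'\widetilde E_i=W'\widetilde E_i$ and $\overline Z'\overline Z/T\succeq I/K$. Therefore
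$$
Y_j'M_{\overline Z}Y_i/T=[h_j,G_j]'S_c[h_i,G_i]+E_j'E_i/T+\Upsilon_{ji}, \tag{A.1}
$$
where, with $w_i=(\|W'E_i\|+\|W\|^2)/T$,
$$
\|\Upsilon_{ji}\|\le K(1+\|\Theta_i\|)(1+\|\Theta_j\|)(w_i+w_j+w_iw_j).
$$

By the Marcinkiewicz–Zygmund inequality, every $L^l$ norm of $\|W\|^2/T$ is $O(N^{-1})$. In $W'E_i/T=(NT)^{-1}\sum_jU_j'E_i$, the term $j=i$ is $O(N^{-1})$ in $L^l$. The other terms sum to $O((NT)^{-1/2})$, by the same inequality given unit $i$. Thus the bound on $\Upsilon_{ji}$ is $O(N^{-1}+(NT)^{-1/2})$ in every $L^l$, and $r_i=\|\Sigma_i^{-1}\|\|\Upsilon_{ii}\|$ satisfies $\sum_ir_i^2=o_p(1)$.

On the event $\max_ir_i\le1/2$, (A.1) gives $\|(X_i'M_{\overline Z}X_i/T)^{-1}\|\le K\|\Sigma_i^{-1}\|$, and hence
$$
\|\widehat b_i-\beta_i-b_i\|\le Kr_i(1+\|b_i\|),
$$
$$
\|A_jY_i-B_j[h_i,G_i]\|\le Kr_j\|B_j\|\|\Theta_i\|+K\|\Sigma_j^{-1}\|(\|E_j'E_i\|/T+\|\Upsilon_{ji}\|).
$$
The Cauchy–Schwarz inequality now gives the first claim. For the second, average the last display over $j$. We have $N^{-1}\sum_jr_j\|B_j\|=o_p(\mathcal S^{1/2}/N)$, and the average of the remaining terms is $O(T^{-1/2}+N^{-1})$ in $L^4$. $\blacksquare$

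The units with nearly singular designs can change completely when $c$ moves by $N^{-1/2}$. We therefore condition on $\bar c$ instead of expanding around $\mu$. The next lemma uses the Fourier method of Le Cam (1958) and Holst (1981).

**Lemma 3.** *Let $\mathcal N_N=\sqrt N\,\mathrm{vec}(\bar c-\mu)$. Let $\phi_i(c)$ be a vector-valued measurable function of $c$ and the variables of unit $i$, including its signs. The function may depend on $(N,T)$.*

*(i) $\mathcal N_N$ converges in total variation to a non-degenerate Gaussian vector $\mathcal N$.*

*(ii) For frozen $c$, any subsequential weak limit of $(\sum_i\phi_i(c),\mathcal N_N)$ has the form $(\Psi+\mathcal J\mathcal N,\mathcal N)$, with $\Psi$ independent of $\mathcal N$ and $\mathcal J$ non-random. Along that subsequence, the law of $\sum_i\phi_i(\bar c)$ given $\bar c=c$ converges to that of $\Psi+\mathcal J\,\mathrm{vec}\,\vartheta$.*

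*(iii) If the sum is $O_p(1)$, or $o_p(1)$, for every frozen $c$, then it is so at $\bar c$.*

**Proof.** A limit of i.i.d. row sums is infinitely divisible. Its second block is Gaussian, so its Lévy measure is carried by the first block. Regressing the Gaussian component on $\mathcal N$ gives the stated form.

The vector $\eta_i=\mathrm{vec}(F^+Z_i-\mu)$ has bounded moments. It also has a uniformly bounded density $f_0$, because given $\upsilon_i$ and the errors it is a volume-preserving affine image of the loadings. Put $f_t(\eta)=f_0(\eta)\,\mathbb E[e^{\mathrm it'\phi_i(c)}\mid\eta_i=\eta]$, with Fourier transform $\hat f_t$.

Define the law given $\sum_i\eta_i$ by the density proportional to $\prod_if_0(\eta_i)$ on the corresponding hyperplane, and then draw each unit given its $\eta_i$. The conditional characteristic function is a ratio of $N$-fold convolutions. By Fourier inversion it equals
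$$
\frac{\int e^{-\mathrm i\theta'\mathrm{vec}\,\vartheta}\,\hat f_t(\theta/\sqrt N)^N\,d\theta}{\int e^{-\mathrm i\theta'\mathrm{vec}\,\vartheta}\,\hat f_0(\theta/\sqrt N)^N\,d\theta}. \tag{A.2}
$$
Both integrands converge pointwise, so it remains to dominate them.

The difference $\eta_1-\eta_2$ has a bounded density and lies in a fixed ball with probability at least $1/2$. The part of that ball where $1-\cos\theta'\eta\le\epsilon\min(\|\theta\|^2,1)$ has volume $O(\sqrt\epsilon)$, uniformly in $\theta\neq0$. Hence $1-|\hat f_0(\theta)|^2\ge\min(\|\theta\|^2,1)/K$.

Apply $1-\cos y\le2(1-\cos(x+y))+2(1-\cos x)$ to differences between two independent units. This gives
$$
1-|\hat f_t(\theta)|^2\ge\tfrac12(1-|\hat f_0(\theta)|^2)-(1-|\hat f_t(0)|^2)\ge\min(\|\theta\|^2,1)/K-K_t/N .
$$
The last step holds because $|\hat f_t(0)|^N$ has a non-zero limit. So on $\|\theta\|\le\sqrt N$ the integrands in (A.2) have a Gaussian envelope. The remaining region contributes at most $K_te^{-N/K}N^{mg/2}\int|\hat f_t|^2$, which tends to zero by Plancherel's theorem and $|f_t|\le f_0$.

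Passing to the limit proves (ii). Convergence of the denominator and Scheffé's lemma prove (i). Part (iii) follows by extracting subsequences for each $\vartheta$ and then integrating over $\vartheta$ using (i). $\blacksquare$

For the rest of this subsection and the next, freeze $c$ and drop the index $i$.

Given $V$, the matrix $G$ has density $f_V=f(\cdot-\Delta)$. Here $f$ is the density of $L_c(\Gamma-\mathbb E\Gamma)$, and $\Delta=L_c(\mathbb E\Gamma+F^+V)$ tends to zero in every $L^l$. Integrating out the first $g$ rows of $\Gamma$ shows that $f$ converges locally uniformly to the density $f_\infty$ of $L_\mu\Gamma$. It also shows that, for every $l$,
$$
f_V(G)+\|\nabla f_V(G)\|\le K_l(1+\|\Delta\|)^l(1+\|G\|)^{-l}. \tag{A.3}
$$
Since $f_\infty(0)>0$, there are $\epsilon\in(0,1)$ and a $V$-measurable event $\mathcal E$ of probability at least $1/2$ on which
$$
\kappa\le K\qquad\text{and}\qquad f_V(G)\ge1/K\ \text{ for }\|G\|\le2\epsilon. \tag{A.4}
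$$

The vector $h$ is independent of $(G,V)$. Both $h$ and $\gamma$ have bounded densities and moments. So, with $\eta$ denoting either of them,
$$
\mathbb P(|w'\eta+t|\ge\|w\|/K)\ge1/2\qquad\text{for all }w,t. \tag{A.5}
$$

If $d<k+2$, pad $G$ to $k+2$ rows with independent rows that are uniform on the unit ball. Call the result $\mathcal G$, with $\mathcal G=G$ if $d\ge k+2$. Let $D_J$ be the $k\times k$ minor of $[\mathcal G',I_k]'$ with row set $J$, write $[k]=\{1,\ldots,k\}$, and define
$$
\mathcal D=\sum_{|J|=k}\frac{\prod_{j\in J}s_j}{s_1\cdots s_k}\,D_J^2,\qquad P(G)=\frac{\det Q}{s_1\cdots s_k}.
$$
The weight of $J=[k]$ is one, and all other weights are at most $\rho^{-2}$. Lemma 1 and the Cauchy–Binet formula give
$$
(K\kappa)^{-k}\mathcal D\le P\le(K\kappa)^k\mathcal D. \tag{A.6}
$$

**Lemma 4.** *Fix $V$ and a unit vector $w\in\mathbb R^d$. Write $G=G^\perp+zwv'$, where $w'G^\perp v=0$. There are $z_0\in\mathbb R$ and $z_1>0$, not depending on $z$, such that*
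$$
v'Bw=\frac{z-z_0}{\delta^2},\qquad \delta^2=(z-z_0)^2+z_1^2 .
$$
*Moreover,*
$$
\frac{\mathcal D}{(K\kappa)^{2k}(1+\|G\|)^{2k}}\le\delta^2\le\frac{(K\kappa)^{2k}\,\mathcal D}{(\partial_zD_{[k]})^2}. \tag{A.7}
$$

**Proof.** Minors are affine along a rank-one direction. By the Cauchy–Binet formula, $P$ and $\mathcal D$ are therefore positive polynomials in $z$ of degree at most two. Since $Q\succeq\Sigma$ and $v'Qv\to\infty$ as $|z|\to\infty$, the degree is exactly two. Thus $P$ is a positive multiple of some $\delta^2$ of the stated form. Differentiation gives $\partial_z\ln\det Q=2v'Bw$, which is the first claim.

Since (A.6) holds for every $z$, it also holds for the leading coefficients. The leading coefficient of $\mathcal D$ lies between $(\partial_zD_{[k]})^2$ and $K(1+\|G\|)^{2k}$. Dividing yields (A.7). $\blacksquare$

We will repeatedly use two consequences of the definition of $H$:
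$$
H(x/t)\le t^{5/2}H(x)\ \ (t\ge1),\qquad H(x)\ge x^{-5/2}\ \ (x\ge1). \tag{A.8}
$$

**Lemma 5.** *If $\mathcal G$ has i.i.d. centered normal entries with variance at least one, then $\mathbb P(\mathcal D\le x^{-2})\le KH(x)$ for all $x>0$.*

**Proof.** Put $u=\rho/x$ and first let $k\ge2$. Keep only the terms of $\mathcal D$ with row sets
$$
[k],\qquad [k-1]\cup\{k+1\},\qquad [k-1]\cup\{k+2\},\qquad [k-2]\cup\{k,k+1\}.
$$
Their weights are $1$, $\rho^{-2}$, $(\rho\rho_+)^{-2}$ and $(\rho\rho_-)^{-2}$. These terms are homogeneous in $\mathcal G$, so we may take the variance to be one.

Let $\varpi$ be the volume spanned by the first $k-2$ rows. It is a product of independent $\chi_3,\ldots,\chi_k$ variables, so $\mathbb E\varpi^{-5/2}<\infty$. Project rows $k-1,\ldots,k+2$ on the plane orthogonal to the first $k-2$ rows. In suitable coordinates they become $(r,0)$, $(p_0,q_0)$, $(p_1,q_1)$ and $(p_2,q_2)$. These variables are independent of each other and of $\varpi$. The density of $r$ is $re^{-r^2/2}$, and the others are standard normal.

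Up to sign, the four minors are $\varpi$ times
$$
rq_0,\qquad rq_1,\qquad rq_2,\qquad p_0q_1-p_1q_0 .
$$
By (A.8) and the moment bound on $\varpi$, it suffices to treat $\varpi=1$. The event then implies
$$
|q_0|\le\frac1{xr},\qquad r|q_1|\le u,\qquad |q_2|\le\frac{\rho_+u}r,\qquad \Big|p_0-\frac{p_1q_0}{q_1}\Big|\le\frac{\rho_-u}{|q_1|}.
$$
Integrating out $p_0$, $q_2$ and $q_0$ bounds its probability by $K\mathcal I/x$, where
$$
\mathcal I=\int_0^\infty\!\!\int_0^\infty 1\{rq\le u\}\min\Big(1,\frac{\rho_+u}{r}\Big)\min\Big(1,\frac{\rho_-u}{q}\Big)e^{-(r^2+q^2)/2}\,dr\,dq .
$$
Clearly $\mathcal I\le K$. The inequality $\min(1,t)\le t^{3/4}$ gives $\mathcal I\le K(\bar\rho u)^{3/2}$. For $u\le1$, dropping the factor with $\rho_-$ gives
$$
\mathcal I\le K\int_0^\infty\min(1,u/r)\min(1,\rho_+u/r)e^{-r^2/2}dr\le Ku\,\ell_+(x).
$$
By symmetry, $\mathcal I\le Ku\,\ell_-(x)$ as well. This proves the claim for $k\ge2$.

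For $k=1$, the first three entries of $\mathcal G$ give the bound $Kx^{-1}\min(1,u)\min(1,\rho_+u)\le KH(x)$. $\blacksquare$

### 5.2 Proof of Proposition 1

Write $\zeta=\xi+\varsigma$, where $\xi=v'Bh$ and $\varsigma=v'[\upsilon+e-B^\circ(h+G\upsilon)]$.

**The mean.** Let $\varphi$ be odd with $|\varphi(y)|\le\bar\varphi(|y|)$ for a non-decreasing $\bar\varphi$. By Lemma 4, $v'Bw$ is odd in $z-z_0$ and at most $1/|z-z_0|$ in absolute value. Therefore
$$
|\mathbb E\varphi(v'Bw)|\le\mathbb E\int\!\!\int_0^\infty\bar\varphi(1/t)\,|f_V(G^\perp,z_0+t)-f_V(G^\perp,z_0-t)|\,dt\,dG^\perp. \tag{A.9}
$$
The difference of densities is at most $2t\sup_z|\partial_zf_V|$. By (A.3), this supremum has a bounded expected integral over $G^\perp$.

Take $\varphi(y)=y$, noting that $B$ is integrable because $\|B\|\le K\sqrt{s_1\kappa}$. Use the derivative bound for $t\le1$, and $\int f_V=1$ for $t>1$. As $v$ and $w$ are arbitrary unit vectors, $\|B^\circ\|\le K$. Thus $\varsigma$ has bounded moments. Independence gives $\mathbb E(B-B^\circ)h=\mathbb Ee=\mathbb E(I-B^\circ G)\upsilon=0$, so $\mathbb E\zeta=0$.

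**Part (a).** Applying Lemma 4 to each entry of $B$ gives
$$
\|B\|(1+\|h\|)\le K\mathcal Y,\qquad \mathcal Y=\kappa^k(1+\|G\|)^k(1+\|h\|)\,\mathcal D^{-1/2}.
$$
Condition on $(V,h)$, and let $n_0$ be the number of entries of $\mathcal G$. On the shell $2^{j-1}\le1+\|\mathcal G\|<2^j$, (A.3) bounds the density of $\mathcal G$ by $K_l(1+\|\Delta\|)^l2^{-j(l-n_0)}$ times the density of a matrix with i.i.d. $\mathcal N(0,4^j)$ entries. Lemma 5 and (A.8) then give
$$
\mathbb P(\mathcal Y>x\mid V,h)\le K_lH(x)(1+\|\Delta\|)^l\sum_{j\ge1}2^{-j(l-n_0)}\big[\kappa^k2^{jk}(1+\|h\|)\big]^{5/2}.
$$
Choose $l>n_0+5k/2$ and take expectations to obtain $\mathbb P(\mathcal Y>x)\le KH(x)$. The bound for $\zeta$ follows from (A.8) and the bounded moments of $\varsigma$.

**Part (b), upper bound.** It suffices to show that
$$
\int_0^x yH(y)\,dy\le KR(x). \tag{A.10}
$$
For $x\le\rho$, the integral is $x$. For $x>\rho$, it is at most
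$$
\rho+\rho\int_1^{x/\rho}\min\{\underline\ell(x)/t,\ (\bar\rho/t)^{3/2}\}\,dt .
$$
Split the last integral at $\min(\bar\rho^3,x/\rho)$. The two pieces are at most $3\ell_-(x)\ell_+(x)$ and $2$.

**Part (b), lower bound.** We first show that
$$
1+\mathbb E\min(\xi^2,x^2)\ge R(x)/K. \tag{A.11}
$$
If $d\le k-2$, then $R(x)=1$ and there is nothing to prove. Otherwise, rotate $\mathbb R^k$ so that $v$ is the last coordinate vector, and let $w$ be coordinate vector number $\max(k-1,1)$ of $\mathbb R^d$. By (A.5), it suffices to prove (A.11) with $v'Bw$ in place of $\xi$. Work on $\mathcal E$, and let $\mathcal B=\{\|G\|\le\epsilon\}$.

Take $y\ge3/\epsilon$. On each line of Lemma 4, the set $\{\delta\le1/y\}$ has length at most $2/y$. Suppose that it meets $\mathcal B$. Then $z_1\le1/y$, and the set $\{1/y\le|z-z_0|\le2/y\}$ has length $2/y$ and lies in $2\mathcal B$. On this set, $|v'Bw|\ge y/4$. So (A.4) gives
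$$
\mathbb P(|v'Bw|\ge y/4\mid V)\ge\mathrm{vol}\{G\in\mathcal B:\delta\le1/y\}/K .
$$
Multiply by $y$ and integrate up to $x$. Then use (A.7) and average over any padding rows. This yields
$$
1+\mathbb E\min\{(v'Bw)^2,x^2\}\ge\frac1K\int_{\mathcal O}\frac{d\mathcal G}{\mathcal D+x^{-2}}, \tag{A.12}
$$
for any fixed set $\mathcal O\subset\{\|\mathcal G\|\le\epsilon\}$ on which $|\partial_zD_{[k]}|$ is bounded away from zero.

Let $k\ge2$. Form the $k\times k$ matrix $\mathcal M$ from rows $1,\ldots,k-2,k$ of $\mathcal G$, followed by $v'$. Then $|\partial_zD_{[k]}|=|\det\mathcal M|$. Consider a point at which those $k-1$ rows are a small positive multiple of $[I_{k-1},0]$ and all other rows vanish. Let $\mathcal O$ be a small neighborhood of it.

On $\mathcal O$, both $\mathcal M$ and $\mathcal M^{-1}$ are bounded. We may therefore use the $k-1$ chosen rows of $\mathcal G$ and the other rows of $\mathcal G\mathcal M^{-1}$ as coordinates. The Jacobian is bounded above and below, and multiplication by $\mathcal M^{-1}$ changes all minors by the same bounded factor.

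The first $k-2$ rows of $\mathcal G\mathcal M^{-1}$ are the first $k-2$ coordinate vectors. Denote the last two entries of its rows $k-1$, $k$ and $k+1$ by $(r,t)$, $(1,0)$ and $(p,q)$. The terms of $\mathcal D$ fall into five classes:

| Row set $J$ | Bound on the weight | Minor |
|---|---|---|
| $[k]$ | $1$ | $-t$ |
| $[k-1]\cup\{k+1\}$ | $\rho^{-2}$ | $rq-pt$ |
| other $J\supset[k-1]$ | $(\rho\rho_+)^{-2}$ | $O(\lvert r\rvert+\lvert t\rvert)$ |
| other $J\subset[k+1]$ | $(\rho\rho_-)^{-2}$ | $O(\lvert q\rvert+\lvert t\rvert)$ |
| all remaining $J$ | $(\rho\rho_-\rho_+)^{-2}$ | $O(1)$ |

A set in the last class omits an index $j\le k-1$ and contains an index $l\ge k+2$, which explains its weight. Adding up,
$$
\mathcal D\le K\big\{t^2+\rho^{-2}(r^2+\rho_-^{-2})(q^2+\rho_+^{-2})\big\}.
$$
For $k=1$, the same bound holds with $t,q$ the first two entries of $\mathcal G$ and $r$ a dummy variable.

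Integrate over $t$. For some fixed $\epsilon_1>0$, the right side of (A.12) is at least
$$
\frac1K\int_0^{\epsilon_1}\!\!\int_0^{\epsilon_1}\frac{dr\,dq}{x^{-1}+\rho^{-1}(r+\rho_-^{-1})(q+\rho_+^{-1})}.
$$
If $x\le\rho$, this is at least $x/K$. If $x>\rho$, put $t_\pm=\max(\rho_\pm^{-1},\sqrt{\rho/x})$. The denominator is at most $2\rho^{-1}(r+t_-)(q+t_+)$, so the expression is at least
$$
K^{-1}\rho\,\ln(1+\epsilon_1/t_-)\ln(1+\epsilon_1/t_+)\ge R(x)/K .
$$
This proves (A.11). Hence $\mathbb E\min(\zeta^2,x^2)\ge R(x)/K-K$.

It remains to show that $\mathbb E\min(\zeta^2,1)\ge1/K$. The variable $\zeta$ depends on $\gamma$ only through $v'(B-B^\circ)L_c\gamma$. By (A.5), it suffices to bound $\mathbb E\min(\|v'(B-B^\circ)\|^2,1)$ from below.

The matrix $B$ is odd in $G$. So for each pair $\pm G$, one of the two values of $\|v'(B-B^\circ)\|$ is at least $\|v'B\|$. On $\mathcal E$ and for $G\in\mathcal B$, the Woodbury identity and $S_c\succeq I/K$ give
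$$
v'BG\Sigma^{-1}v=v'(\Sigma^{-1}-Q^{-1})v\ge\|G\Sigma^{-1}v\|^2/K .
$$
Thus $\|v'B\|\ge\|G\Sigma^{-1}v\|/K$. Integrating over $\mathcal B$ with (A.4) completes the proof of (b).

**Part (c).** For $\theta>0$, apply (A.9) to $\varphi(y)=\sin\theta y-\theta y$, with $\bar\varphi(y)=2\min(\theta y,\theta^3y^3)$. Since $\int_0^\infty t\min(\theta/t,\theta^3/t^3)\,dt=2\theta^2$, conditioning on $h$ gives $|\mathbb E(\sin\theta\xi-\theta\xi)|\le K\theta^2$. Because $\mathbb E(\xi+\varsigma)=0$,
$$
\mathbb E\sin\theta\zeta=\mathbb E(\sin\theta\xi-\theta\xi)+\theta\,\mathbb E[\varsigma(\cos\theta\xi-1)]+O(\theta^2).
$$
Part (a) gives $\mathbb P(|\xi|>x)\le K/x$, and so $\mathbb E(1-\cos\theta\xi)^2\le K\theta$. The claim follows by Cauchy–Schwarz.

**Part (d).** Now $d\ge k$. For non-random $\eta\in\mathbb R^d$, put $\mathcal L_N(\eta)=N\,\mathbb E[1-\cos(v'B\eta/N)]$. Apply Lemma 4 with $w=\eta/\|\eta\|$ and substitute $z=z_0+t/N$:
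$$
\mathcal L_N(\eta)=\mathbb E\int\!\!\int\Big(1-\cos\frac{\|\eta\|t}{t^2+N^2z_1^2}\Big)f_V(G^\perp,z_0+t/N)\,dt\,dG^\perp .
$$
The first factor is at most $\min(2,\|\eta\|^2/t^2)$. Together with (A.3), this gives uniform integrability and $\mathcal L_N(\eta)\le K\|\eta\|$.

Suppose that the first $k$ entries of $\eta$, denoted $\eta^*$, are not all zero. On almost every line, $D_{[k]}$ is then a non-constant affine function of $z$, with a root $z_*$ that does not depend on $N$. At $z=z_*$ we have $\mathcal D=O(\rho^{-2})$. So (A.7) gives $(z_*-z_0)^2+z_1^2=O_p(\rho^{-2})=o_p(N^{-2})$. Using $\int(1-\cos(y/t))\,dt=\pi|y|$, we obtain
$$
\mathcal L_N(\eta)\to\mathcal L(\eta)=\pi\|\eta\|\int f_\infty(G^\perp,z_*)\,dG^\perp .
$$
On the same lines, $v'(G^*)^{-1}\eta^*=\|\eta\|/(z-z_*)$. Dominated convergence therefore shows that $\sigma(v)$ exists and equals $\mathbb E\mathcal L(L_\mu\gamma)$.

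Finally, $y\mapsto\sqrt{1-\cos y}$ is subadditive. Minkowski's inequality lets us replace $\zeta$ by $v'BL_\mu\gamma$, because $\mathbb E\mathcal L_N(\theta(h-L_\mu\gamma))\to0$ and $N\,\mathbb E[1-\cos(\theta\varsigma/N)]\to0$. This proves (d). $\blacksquare$

### 5.3 Proof of Theorems 1–3

By passing to subsequences, it suffices to treat three regimes:

- (I) $R_N=O(1)$;
- (II) $R_N\to\infty$ and $\rho/N\to0$;
- (III) $\rho/N$ is bounded away from zero.

**Step 1: limits for frozen $c$.** Let $\chi_N(\theta)=N(1-\mathbb Ee^{\mathrm i\theta\zeta_i/a})$. We show that every subsequence has a further one on which $\chi_N\to\chi$, where $\chi$ is real and even, and $e^{-t\chi}$ is the characteristic function of an atomless law for each $t>0$.

*Regimes I and II.* Put $\bar n=N/\rho\to\infty$. Then $\sqrt{\bar n}\le a/\rho\le\sqrt{\bar n}(1+\ln\bar n)$. For fixed $\epsilon>0$, eventually $\bar n^{1/3}\le\epsilon a/\rho\le\bar n$. Hence $R(a)\asymp R_N$, and
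$$
NH(\epsilon a)\le\epsilon^{-2}\min\Big\{\frac1{1+\ln\min(\bar\rho,\bar n)},\ \bar\rho^{3/2}\bar n^{-1/6}\Big\}\to0 .
$$
For the convergence, use the second term if $\bar\rho\le\bar n^{1/18}$ and the first term otherwise.

Since $H(ta)\le t^{-2}(1+\ln t)H(a)$ for $t\ge1$, we also have
$$
(N/a)\,\mathbb E|\zeta_i|1\{|\zeta_i|>a\}\le KNH(a)\to0 .
$$
By Proposition 1(b), $(N/a^2)\,\mathbb E\zeta_i^21\{|\zeta_i|\le a\}$ tends to some $\sigma_0^2\in(0,\infty)$ along a subsequence. The truncated variables satisfy Lindeberg's condition. Therefore
$$
a^{-1}\sum_i\zeta_i\to_d\mathcal N(0,\sigma_0^2),\qquad a^{-2}\sum_i\zeta_i^2\to_p\sigma_0^2,\qquad \chi(\theta)=\sigma_0^2\theta^2/2. \tag{A.13}
$$

*Regime III.* Here $a\asymp N$, and Proposition 1(c) gives $\mathrm{Im}\,\chi_N\to0$. Let $\nu_N$ be $N$ times the law of $|\zeta_i|/a$. By part (a), $\nu_N(x,\infty)\le K/x$ for all $x>0$. So $\nu_N$ has a subsequential vague limit $\nu$ on $(0,\infty)$. The same bound controls both ends of the integral, giving $\chi(\theta)=\int(1-\cos\theta x)\,\nu(dx)$.

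By part (b), $\int\min(x^2,\epsilon^2)\,\nu(dx)\ge\epsilon/K$ for all small $\epsilon$. Hence $\nu$ has infinite mass. An infinitely divisible law with infinite Lévy measure is atomless (Sato, 1999, Theorem 27.4). If $\rho/N\to\infty$, then $a=N$ and part (d) gives $\chi(\theta)=\sigma(v)|\theta|$. In particular, $\sigma(v)>0$.

*Sign changes.* Put $\mathcal T_r=a^{-1}\sum_i\omega_{ri}\zeta_i$. In every regime, the characteristic function of $(\mathcal T_0,\ldots,\mathcal T_n)$ tends to
$$
\exp\Big\{-\mathbb E\,\chi\Big(\sum_{r=0}^nt_r\omega_{r1}\Big)\Big\}.
$$
Because $\chi$ is even, this is unchanged if $\omega_{01}$ is also an independent uniform sign. So the limit is exchangeable. For $r\ne r'$, the limit of $\mathcal T_r\pm\mathcal T_{r'}$ has characteristic function $e^{-\chi(2t)/2}$ and is atomless. Thus the limiting absolute values have no ties, and the rank of $|\mathcal T_0|$ is uniform.

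**Step 2: from frozen $c$ to $\bar c$.** Apply Lemma 3 to $(\mathcal T_0,\ldots,\mathcal T_n)$, adding $a^{-2}\sum_i\zeta_i^2$ in regimes I and II.

In regime III, the limit has no Gaussian component, so $\mathcal J=0$.

In regimes I and II, Proposition 1(a) gives
$$
\mathbb E|\zeta_i|^{3/2}+\mathbb E\|B_i\|^{3/2}\le K\rho^{1/2}. \tag{A.14}
$$
By Hölder's inequality, the covariance of the truncated sums with $\mathcal N_N$ is $O(\rho^{1/3}R_N^{-1/2})=O(R_N^{-1/6})$. So $\mathcal J=0$ in regime II as well. In regimes II and III, the conditional subsequential limits are therefore those of Step 1.

In regime I, $\mathcal J$ need not vanish. We show instead that the frozen limit can be taken to be the same for all $\vartheta$. All three gaps are bounded, so $H(x)\le Kx^{-5/2}$, and $\zeta_i^2$ and $\|B_i\|^2$ are uniformly integrable.

Write $B_i'=\nabla P(G_i)/(2P(G_i))$. By (A.6), the polynomial $P$ has $O_p(1)$ coefficients. By Lemma 1, the ratio of its versions at $c$ and at $\mu$ tends to one uniformly, so their coefficients differ by $o_p(1)$. The tail bound for $\mathcal Y$ gives $1/P(G_i)=O_p(1)$, and $G_i(c)-G_i(\mu)=o_p(1)$. Hence $B_i(c)-B_i(\mu)\to_p0$.

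Uniform integrability now yields $\mathbb E[\zeta_i(c)-\zeta_i(\mu)]^2\to0$. A subsequence chosen for $\vartheta=0$ thus gives the same joint limit for every $\vartheta$. Integrating the conditional limit over $\vartheta$ recovers $\Psi+\mathcal J\mathcal N$, the limit of Step 1.

By Lemma 3(i) and dominated convergence, the following hold at $c=\bar c$:

- $|\mathcal T_0|\asymp_p1$, and all $\mathcal T_r$ are $O_p(1)$.
- The rank of $|\mathcal T_0|$ is asymptotically uniform, and the differences $|\mathcal T_r|-|\mathcal T_0|$, $r\ge1$, are bounded away from zero in probability.
- If $\rho/N\to0$, then $\sum_i\zeta_i^2\asymp_pa^2$ and $\sum_i\zeta_i/(\sum_i\zeta_i^2)^{1/2}\to_d\mathcal N(0,1)$.
- If $\rho/N\to\infty$, then $\mathcal T_0$ is asymptotically Cauchy with scale $\sigma(v)$.

**Step 3: the estimator.** For frozen $c$ and $t\ge1$, Proposition 1(a) and (A.10) give
$$
\mathbb P\Big(\sum_i\|B_i\|^2(1+\|h_i\|)^2>t^2a^2\Big)\le\frac{KNR(ta)}{t^2a^2}\le\frac{K(1+\ln t)^2}t .
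$$
Here we used $a\le KN$ and $R(tx)\le t(1+\ln t)^2R(x)$. By Lemma 3(iii), $\mathcal S=O_p(a^2)$ in Lemma 2.

At $c=\bar c$, we have the exact identity
$$
\sum_i(h_i+G_i\upsilon_i)=NL_{\bar c}F^+(\overline y-\overline X\beta)=NL_{\bar c}\,\bar c\,(1,-\beta',0')'=0 .
$$
So Lemma 2 and (2.2) give
$$
N(\widehat\beta-\beta)=\sum_i\psi_i+o_p(a). \tag{A.15}
$$
Together with Step 2, this proves the rate in Theorem 1, and Theorem 2(b). From (2.1), $R_N/N\to0$ if and only if $\rho/N\to0$, and $R_N=O(1)$ if and only if all three gaps are bounded. This completes Theorem 1.

**Step 4: the estimated influences.** We first show that $\overline B-B^\circ=o_p(\sqrt{R_N})$. By Lemma 3(iii), we may freeze $c$. In regimes I and II, (A.14) and the von Bahr–Esseen inequality give the order $(\rho/N)^{1/3}$. In regime III, $\mathbb E\|B_i\|^{3/4}\le K$ gives the order $N^{1/3}$. Both suffice.

Since $y_i-X_i\widehat\beta=Y_i(1,(\beta_i-\widehat\beta)')'$, the difference $\widehat\zeta_i(v'\beta)-\zeta_i$ equals $v'$ times
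$$
(\widehat b_i-\beta_i-b_i)-(\overline B-B^\circ)(h_i+G_i\upsilon_i)+\overline BG_i(\widehat\beta-\beta)-\Xi_i(1,(\beta_i-\widehat\beta)')' .
$$
The first and last terms have sums of squares $o_p(a^2)$, by Lemma 2 and $\widehat\beta=O_p(1)$. The second has sum of squares $o_p(NR_N)$. The third has sum of squares $O_p(\|\overline B\|^2R_N)=o_p(NR_N)$. Hence
$$
\sum_i[\widehat\zeta_i(v'\beta)-\zeta_i]^2=o_p(a^2). \tag{A.16}
$$
Replacing $v'\beta$ by $v'\widehat\beta$ adds terms whose sum of squares is $O_p(R_N)=o_p(a^2)$. Theorem 2(a) now follows from (A.15) and Step 2.

For $r\ge1$, the variance of $\sum_i\omega_{ri}[\widehat\zeta_i(v'\beta)-\zeta_i]$ given everything except the signs is the left side of (A.16). For $r=0$, the identity $\overline A\,\overline Z=0$ gives $\sum_i\widehat\zeta_i(t)=N(v'\widehat\beta-t)$, and (A.15) applies. Thus $\widehat{\mathcal T}_r(v'\beta)/a=|\mathcal T_r|+o_p(1)$ for all $r$. Step 2 gives the coverage in Theorem 3.

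Finally, if $t\in\mathcal C$, then $\widehat{\mathcal T}_r(t)\ge\widehat{\mathcal T}_0(t)$ for some $r\ge1$. This implies
$$
|t-v'\beta|\Big(N-\Big|\sum_i\omega_{ri}\Big|\Big)\le\widehat{\mathcal T}_0(v'\beta)+\widehat{\mathcal T}_r(v'\beta)=O_p(a),
$$
which proves the bound on the diameter. $\blacksquare$

### 5.4 Proofs of Remarks 1 and 2

For Remark 1, Lemma 2 and Theorem 1 give
$$
\sum_i[v'(\widehat b_i-\widehat\beta)]^2=\sum_i[v'(\upsilon_i+b_i)]^2+o_p(a^2).
$$
By (2.2), the differences $v'(\upsilon_i+b_i)-\zeta_i$ have sum of squares $O_p(N)$, which is negligible in regime II. In regime I, the law of large numbers, Lemma 3(iii) and the continuity shown in Step 2 give
$$
N(\widehat{\mathrm{se}}^2-\widetilde{\mathrm{se}}^2)=\mathbb E\zeta_i^2-\mathbb E[v'(\upsilon_i+b_i)]^2+o_p(1),
$$
with expectations at $c=\mu$. Expanding the squares, and using independence, $\mathbb EG_i=0$ and $\mathbb E\|e_i\|^2\to0$, yields the stated formula. The example follows from $sG/(1+sG^2)=sG-s^2G^3+O(s^3|G|^5)$.

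For Remark 2, (A.1) shows that the error of the pooled estimator is
$$
\Big(\sum_iQ_i+o_p(\sqrt N)\Big)^{-1}\Big(\sum_i\big[Q_i\upsilon_i+G_i'S_ch_i+V_i'M_F\varepsilon_i/T\big]+o_p(\sqrt N)\Big).
$$
For frozen $c$, we have $\mathbb EQ_i\succeq s_1I/K$, and all summands have $L^2$ norm $O(s_1)$. The summands in the second factor have mean $O(s_1/N)$, because $\mathbb EG_i$ and $\mathbb Eh_i$ are $O(N^{-1/2})$. Chebyshev's inequality and Lemma 3(iii) give the order $N^{-1/2}$. $\blacksquare$

## References

Brown, N., Schmidt, P., and Wooldridge, J. M. (2021). Simple alternatives to the common correlated effects model. arXiv:2112.01486.

Canay, I. A., Romano, J. P., and Shaikh, A. M. (2017). Randomization tests under an approximate symmetry assumption. *Econometrica*, 85.

Cavaliere, G., Georgiev, I., and Taylor, A. M. R. (2013). Wild bootstrap of the sample mean in the infinite variance case. *Econometric Reviews*, 32.

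Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. *Econometrica*, 60.

De Vos, I. and Stauskas, O. (2024). Cross-section bootstrap for CCE regressions. *Journal of Econometrics*, 240.

Ditzen, J. and Stauskas, O. (2025). On selection of cross-section averages in non-stationary environments. arXiv:2505.08615.

Graham, B. S. and Powell, J. L. (2012). Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. *Econometrica*, 80.

Hastie, T., Montanari, A., Rosset, S., and Tibshirani, R. J. (2022). Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics*, 50.

Holst, L. (1981). Some conditional limit theorems in exponential families. *Annals of Probability*, 9.

Kapetanios, G., Pesaran, M. H., and Yamagata, T. (2011). Panels with non-stationary multifactor error structures. *Journal of Econometrics*, 160.

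Karabiyik, H., Reese, S., and Westerlund, J. (2017). On the role of the rank condition in CCE estimation of factor-augmented panel regressions. *Journal of Econometrics*, 197.

Le Cam, L. (1958). Un théorème sur la division d'un intervalle par des points pris au hasard. *Publications de l'Institut de Statistique de l'Université de Paris*, 7.

Magdalinos, T. and Phillips, P. C. B. (2009). Limit theory for cointegrated systems with moderately integrated and moderately explosive regressors. *Econometric Theory*, 25.

Margaritella, L. and Westerlund, J. (2023). Using information criteria to select averages in CCE. *Econometrics Journal*, 26.

Pesaran, M. H. (2006). Estimation and inference in large heterogeneous panels with a multifactor error structure. *Econometrica*, 74.

Pesaran, M. H. and Yang, L. (2026). Estimation of average effects in short $T$ heterogeneous panels. arXiv:2310.11680.

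Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.

Westerlund, J. (2018). CCE in panels with general unknown factors. *Econometrics Journal*, 21.

Westerlund, J. and Urbain, J.-P. (2013). On the estimation and inference in factor-augmented panel regressions with correlated loadings. *Economics Letters*, 119.
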